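\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[sc]{titlesec}

\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tht}{\theta}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dif}{\,\mathrm d}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\numberwithin{equation}{section}
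\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\title{\textsc{Eigenvalue distribution of variable-coefficient FDE matrices: analytic versus random smooth coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-Hermitian matrices produced by the shifted Gr\"unwald scheme for a one-sided or two-sided fractional diffusion equation (FDE) of order $1<\al<2$ on an interval, with continuous variable coefficients $d_+$ and $d_-$. Their singular values are known to be distributed as their symbol, and we ask whether the same holds for their eigenvalues. If on some subinterval the coefficients are analytic, not identical, and not both constant, we prove that the eigenvalues fail to follow the symbol along every subsequence. For $d_+(x)=x$ and $d_-=0$ they are all real and have an explicit limit law, although the symbol fills a plane region.

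In the opposite direction, let the coefficients be Lipschitz and positive inside the interval, with at most power decay at its ends; $d_-\equiv0$ is also allowed. Multiply them by $\e^{\eta}$, where $\eta$ is a continuously differentiable Gaussian sine series, drawn once for all matrix sizes. If the standard deviations of its terms decay subexponentially, which allows $\eta$ to be $C^\infty$ and arbitrarily small, then almost surely the eigenvalues do follow the symbol. This is false for exponential decay.
\medskip\\
\noindent\textbf{MSC Classes}: Primary 15B05, 15A18, 47B35. Secondary 35R11, 60B20, 65F15.
\end{abstract}

\section{Introduction}

For a function $f$ on the unit circle $\bT$ with Fourier coefficients $f_k$, we write $T_n(f)\equiv(f_{i-j})_{i,j=1}^n$ for its Toeplitz matrix and $L(f)\equiv(f_{i-j})_{i,j\in\bZ}$ for its Laurent operator. Fix $\al\in(1,2)$ and, using the principal branch, let
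\[a(t)\equiv\frac1t(1-t)^\al=\sum_{k\ge-1}g_{k+1}t^k,\qquad g_k\equiv(-1)^k\binom{\al}{k}\sim\frac{k^{-1-\al}}{\Gamma(-\al)}.\]
The matrix $T_n(a)$ is lower Hessenberg. The polar form
\begin{equation}\label{eq:polar}
a(\e^{\ii\tht})=\Big(2\sin\frac\tht2\Big)^{\al}\exp\Big(-\frac{\ii\al\pi}2-\ii\Big(1-\frac\al2\Big)\tht\Big),\qquad0\le\tht\le2\pi,
\end{equation}
shows that $a(\bT)$ is a Jordan curve through the origin, traversed clockwise.

Take $h\equiv\frac1{n+1}$, $x_j\equiv jh$, and $\De_n(d)\equiv\diag(d(x_1),\dots,d(x_n))$. Given continuous functions $d_\pm\colon[0,1]\to[0,\infty)$, our object of study is
\[A_n=A_n(d_+,d_-)\equiv\De_n(d_+)T_n(a)+\De_n(d_-)T_n(a)^{\top}.\]
Up to the factor $h^{-\al}$, this is the shifted Gr\"unwald approximation \cite{MT} of the operator $d_+D^\al_{0+}+d_-D^\al_{1-}$ with zero boundary values, the standard discretization of a fractional diffusion equation (FDE). In the theory of generalized locally Toeplitz (GLT) sequences \cite{GS}, its symbol is
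\[\ka(x,\tht)\equiv d_+(x)a(\e^{\ii\tht})+d_-(x)a(\e^{-\ii\tht}),\qquad(x,\tht)\in[0,1]\times[0,2\pi].\]
Let $\mu$ be the image under $\ka$ of the normalized Lebesgue measure, and let $\mu_n$ be the measure giving mass $\frac1n$ to each eigenvalue of $A_n$, counted with multiplicity. We call the sequence $\{A_n\}$ \emph{canonical} if $\mu_n\to\mu$ weakly. In GLT notation this reads $\{A_n\}\sim_\la\ka$.

For our positive results we assume the following properties:
\begin{enumerate}[(i)]
\item The functions $d_+$ and $d_-$ are Lipschitz on $[0,1]$.
\item There are $c>0$ and $q\ge0$ such that $d_+(x)\ge c\,x^q(1-x)^q$.
\item Either $d_-$ satisfies the same bound (the \emph{two-sided} case), or $d_-\equiv0$ (the \emph{one-sided} case).
\end{enumerate}

With constant coefficients $A_n$ is a Toeplitz matrix. Widom \cite{Wi} discovered that a singularity of the generating function can force the canonical distribution. For Hessenberg matrices with a power singularity of order less than one, Bogoya, B\"ottcher, and Grudsky \cite{BBG} located the individual inner eigenvalues, and Bogoya, Grudsky, and Serra-Capizzano \cite{BGS} developed complete expansions and matrix-less algorithms with FDEs in view. In these works the characteristic polynomial is the sum of an exponential term and an algebraic term created by the singularity. The balance between the two places the eigenvalues next to the range of the symbol.

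With variable coefficients much less is known. Donatelli, Mazza, and Serra-Capizzano \cite{DMS} obtained the singular value distribution in general, and the eigenvalue distribution when $d_+=d_-$. Recently Khan et al.\ \cite{KI} compared the eigenvalues with samples of the symbol in the one-sided case, for $d_+(x)=x^2+1$ and $d_+(x)=x^2$, and reported good numerical agreement. To our knowledge, it has remained open whether $\{A_n\}$ is canonical for variable $d_+\ne d_-$.

We show that the answer depends on analyticity. If $d_\pm$ are analytic on a subinterval, where they are neither identical nor both constant, then no subsequence is canonical (Theorem~\ref{th:analytic}). This covers both examples of \cite{KI}. On the other hand, every pair satisfying (i)--(iii) becomes canonical almost surely after multiplication by one random $C^\infty$ function, which can be arbitrarily close to $1$ (Theorem~\ref{th:random}). Informally, the singular vectors that decide the question oscillate at frequencies $\tht\ne0$. They feel the singularity at $\tht=0$ only if the coefficients scatter them, and analytic coefficients scatter an exponentially small amount.

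The negative result rests on pseudomodes. Exponentially accurate ones were constructed by Trefethen and Chapman \cite{TC} for banded matrices and by Dencker, Sj\"ostrand, and Zworski \cite{DSZ} for analytic symbols. That analyticity lowers determinants is a theme of Melin and Sj\"ostrand \cite{MS}; see also \cite{Sh} for tridiagonal matrices. Our matrices are dense and their symbol is singular, so we give a separate construction.

The positive result should be compared with the probabilistic Weyl laws. Adding a small full random matrix makes many non-normal sequences canonical \cite{BPZ,No}, but the result is no longer an FDE matrix. For random potentials, the theorems of Sj\"ostrand \cite{Sj}, Bordeaux Montrieux and Sj\"ostrand \cite{BMS}, and Bertoni \cite{Be} assume that the symbol is even in the frequency, which here means $d_+=d_-$. Without that symmetry, Giandinoto and Shapiro \cite{GiSh} find in general a non-canonical limit for randomly perturbed tridiagonal matrices. In our proof the algebraic tail of the $g_k$ takes the place of the symmetry.

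Section~\ref{sc:analytic} treats analytic coefficients. Section~\ref{sc:random} gives a deterministic criterion for being canonical and verifies it for random coefficients. Section~\ref{sc:linear} solves the case $d_+(x)=x$, $d_-=0$, and Section~\ref{sc:end} lists what remains open.

Throughout, $s_1(M)\ge\dots\ge s_n(M)$ are the singular values of $M$. We write $M_{I,J}$ for the submatrix with rows $I$ and columns $J$, and $M^{I,J}$ for the one obtained by deleting those rows and columns. The positive constants $C,c$ do not depend on $n$, and $B(\la,r)$ is the closed disk with center $\la$ and radius $r$.

\section{Analytic coefficients}\label{sc:analytic}

The aim of this section is the following theorem.

\begin{theorem}\label{th:analytic}
Let $d_\pm\ge0$ be continuous on $[0,1]$ and real analytic on an open subinterval. Assume that on this subinterval they are not identical and not both constant. Then no subsequence of $\{\mu_n\}$ converges to $\mu$.
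\end{theorem}

We first recall a standard consequence of the GLT calculus; see \cite{GS,DMS}. Note that the norms $\|A_n\|$ are bounded.

\begin{theorem}\label{th:GLT}
Let $d_\pm$ be continuous. For every $\la\in\bC$, every continuous $F\colon[0,\infty)\to\bR$, and every integer $k\ge0$,
\[\frac1n\sum_{j=1}^nF(s_j(A_n-\la))\to\int F(|z-\la|)\dif\mu(z),\qquad\frac1n\tr A_n^k\to\int z^k\dif\mu(z).\]
\end{theorem}

A compactly supported probability measure $\nu$ is determined by the almost everywhere values of its potential $U_\nu(\la)\equiv\int\log|\la-z|\dif\nu(z)$. For $0<\de<1$ put
\[\Phi\equiv U_\mu,\qquad\Phi_\de(\la)\equiv\int\log\max(|\la-z|,\de)\dif\mu(z),\]
so that $\Phi_\de\downarrow\Phi$ as $\de\downarrow0$. The potential of $\mu_n$ is $U_n(\la)\equiv\frac1n\log|\det(A_n-\la)|$.

\begin{lemma}\label{lm:upper}
If $\mu_n\to\nu$ along a subsequence, then $U_n\to U_\nu$ in $L^1_{\mathrm{loc}}(\bC)$ along it, and $U_\nu\le\Phi$ almost everywhere. If for each $\la$ in an open set $\Omega$ there is $c(\la)>0$ with $s_n(A_n-\la)\le\e^{-c(\la)n}$ for all large $n$, then $U_\nu<\Phi$ almost everywhere in $\Omega$.
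\end{lemma}

\begin{proof}
The convergence holds because the supports are uniformly bounded and $z\mapsto\log|\cdot-z|$ is continuous into $L^1_{\mathrm{loc}}$. Along a further subsequence it holds almost everywhere. Since $U_n=\frac1n\sum_j\log s_j(A_n-\la)$, Theorem~\ref{th:GLT} gives $\limsup U_n\le\Phi_\de$. On $\Omega$, treating the last singular value separately gives $\limsup U_n\le\Phi_\de-c(\la)$. Let $\de\to0$ and recall that $\Phi$ is finite almost everywhere.
\end{proof}

The next result supplies the small singular value.

\begin{lemma}\label{lm:mode}
Let $d_\pm$ be continuous on $[0,1]$ and analytic near $y_0\in(0,1)$, and let $\tht_0\in(0,2\pi)$. Denote by $\la,\ka_x,\ka_\tht$ the values of $\ka$ and its partial derivatives at $(y_0,\tht_0)$. If $\be\equiv2\im(\ka_x\overline{\ka_\tht})\ne0$, then $s_n(A_n-\la)\le\e^{-cn}$ for all large $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: Hermite functions.} On $L^2(\bR)$ consider
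\[X\equiv x-y_0,\qquad\Xi\equiv\ii h\frac{\mathrm d}{\mathrm dx}-\tht_0,\qquad Z\equiv\ka_xX+\ka_\tht\Xi.\]
We have $[Z,Z^*]=\be h$. Suppose first that $\be>0$. Then $Z$ annihilates the Gaussian $\exp\big(-\frac{\ii\tht_0x}h+\frac{\ii\ka_x(x-y_0)^2}{2h\ka_\tht}\big)$. Normalize it and call it $e_0$. The functions $e_m\equiv((\be h)^mm!)^{-1/2}(Z^*)^me_0$ are orthonormal, and
\[Ze_m=\sqrt{\be hm}\,e_{m-1},\qquad Z^*e_m=\sqrt{\be h(m+1)}\,e_{m+1}.\]
Let $\cH_m$ be the span of $e_0,\dots,e_m$. Besides the $L^2$ norm we use $|\sum c_me_m|_*\equiv\sum2^m|c_m|$. Both $X$ and $\Xi$ are combinations of $Z$ and $Z^*$ with coefficients independent of $h$. Hence every product $W$ of $j$ factors, each equal to $X$ or $\Xi$, satisfies in either norm
\begin{equation}\label{eq:word}
W\colon\cH_m\to\cH_{m+j},\qquad\|W\|\le(Ch(m+j))^{j/2}.
\end{equation}

\emph{Step 2: a polynomial model.} Take $N\equiv\lfloor\eps n\rfloor$, where $\eps>0$ is small and fixed; the constants $C$ below do not depend on $\eps$. Let $f_\pm(\tht)\equiv a(\e^{\pm\ii\tht})$. Denote by a superscript $[N]$ the Taylor polynomial of degree $N$ at $y_0$ or at $\tht_0$, and put
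\[P\equiv\sum_\pm d_\pm^{[N]}(y_0+X)f_\pm^{[N]}(\tht_0+\Xi)-\la=Z+F.\]
The operator $F$ is a combination of products of lengths $2\le j\le2N$. By the Cauchy estimates, the moduli of the coefficients of those of length $j$ add up to at most $C^j$. Since $3Nh\le3\eps$, \eqref{eq:word} gives
\[|Fe_m|_*\le2^m\sum_{j=2}^{2N}(Ch(m+j))^{j/2}\le Ch(m+1)2^m,\qquad0\le m\le N.\]
Define $Qe_m\equiv(\be h(m+1))^{-1/2}e_{m+1}$, so that $ZQ=I$. On $\cH_{N-1}$ we obtain $|FQv|_*\le C\sqrt\eps\,|v|_*\le\frac12|v|_*$. Let $\Pi$ be the orthogonal projection onto $\cH_{N-1}$. The equation $v+\Pi FQv=-\Pi Fe_0$ then has a solution $v\in\cH_{N-1}$ with $|v|_*\le Ch$. The function $u\equiv e_0+Qv\in\cH_N$ satisfies $Pu=(I-\Pi)Fu$, and therefore
\begin{equation}\label{eq:model}
\|u-e_0\|\le C\sqrt h,\qquad\|Pu\|\le2^{-N}|Fu|_*\le Ch\,2^{-N}.
\end{equation}

\emph{Step 3: back to the grid.} Put $\cS g\equiv(\sqrt h\,g(jh))_{j\in\bZ}$. The Sobolev inequality on the intervals $[jh,(j+1)h]$ gives $\|\cS g\|\le C(\|g\|+\|\Xi g\|)$. In particular, $\cS$ is bounded on $\cH_{4N}$ uniformly in $n$. Moreover $L(f_\pm)\cS g=\cS f_\pm(\tht_0+\Xi)g$, since both sides sample the function $\sum_k(f_\pm)_k\,g(x-kh)$.

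If $\psi$ is bounded on $\bR$ and analytic near $w_0$, then
\[|\psi(w)-\psi^{[N]}(w)|\le(C|w-w_0|)^{N+1}\quad\text{for all real }w.\]
Near $w_0$ this follows from the Cauchy estimates, and elsewhere the right-hand side dominates each of the two terms. Extend $d_\pm$ by zero. Let $d$ be $d_+$, $d_-$, or the indicator $\chi$ of $(0,1)$, and let $\De(d)$ be multiplication by $d(jh)$ on $\ell^2(\bZ)$. By the last inequality, Plancherel's theorem, and \eqref{eq:word}, for $g\in\cH_{2N}$ we have
\[\|\De(d)\cS g-\cS d^{[N]}g\|+\|L(f_\pm)\cS g-\cS f_\pm^{[N]}(\tht_0+\Xi)g\|\le(C\eps)^{N/2}\|g\|\le2^{-N}\|g\|.\]
By \eqref{eq:word}, each Taylor polynomial maps $\cH_N$ into $\cH_{2N}$ with bounded norm. Applying the estimate twice and using \eqref{eq:model}, we see that $\cA\equiv\sum_\pm\De(d_\pm)L(f_\pm)$ satisfies $\|(\cA-\la)\cS u\|\le C2^{-N}$. Since $\chi^{[N]}=1$, we also have $\|\cS u-\De(\chi)\cS u\|\le C2^{-N}$. Finally, $\|\cS u\|\to1$, because $\|\cS e_0\|^2$ is a Riemann sum for a Gaussian. As $A_n$ is the compression of $\cA$ to $\{1,\dots,n\}$, the vector $\De(\chi)\cS u$ shows that $s_n(A_n-\la)\le C2^{-N}$.

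If $\be<0$, apply the same argument to $\cA^*-\overline\la$. The linear part is now $Z^*$, and the order of the factors in $P$ played no role.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:analytic}]
Write $a(\e^{\ii\tht})=\varphi(\tht)+\ii\psi(\tht)$ with $\varphi,\psi$ real, and let $d_1\equiv d_++d_-$ and $d_2\equiv d_+-d_-$. Then $\ka=d_1\varphi+\ii d_2\psi$ and
\[\im(\ka_x\overline{\ka_\tht})=d_1d_2'\,\varphi'\psi-d_1'd_2\,\varphi\psi'.\]
Suppose that this vanishes for all $\tht\in(0,2\pi)$ and all $x$ in the given subinterval. By \eqref{eq:polar}, $\psi(\pi)=0$ and $\varphi(\pi)\psi'(\pi)\ne0$, so $d_1'd_2\equiv0$. Since $\varphi'\psi\not\equiv0$, also $d_1d_2'\equiv0$. The analytic function $d_2$ is not identically zero, so $d_1$ is a constant, which is nonzero because $d_1\ge|d_2|$. Then $d_2$ is constant too, contrary to the hypothesis.

Up to sign, $\im(\ka_x\overline{\ka_\tht})$ is the Jacobian of $\ka$. The points over the subinterval where it is nonzero are thus mapped onto a nonempty open set $\Omega$. By Lemmas~\ref{lm:mode} and~\ref{lm:upper}, every subsequential limit $\nu$ satisfies $U_\nu<\Phi$ almost everywhere in $\Omega$, and so $\nu\ne\mu$.
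\end{proof}

\section{Random coefficients}\label{sc:random}

We now state the central result of the paper.

\begin{theorem}\label{th:random}
Let $d_\pm$ satisfy \textup{(i)--(iii)}.
\begin{enumerate}[\upshape(a)]
\item Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables, and let
\[\eta(x)\equiv\sum_{k=1}^\infty\si_k\xi_k\sin(\pi kx),\qquad\si_k>0,\quad\sum_{k=1}^\infty k\si_k<\infty,\quad\log\si_k=o(k).\]
Then almost surely $\{A_n(\e^\eta d_+,\e^\eta d_-)\}$ is canonical, that is, its eigenvalues are distributed as its symbol $\e^{\eta(x)}\ka(x,\tht)$.
\item Let $\xi_{j,n}$ be independent standard Gaussian variables, and let $0<\tau_n\le\frac1n$ with $\log\tau_n=o(n)$. Then almost surely the eigenvalues of $\diag(\e^{\tau_n\xi_{j,n}})_{j=1}^nA_n(d_+,d_-)$ are distributed according to $\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}
The decay condition in (a) is sharp in the following sense. Suppose that $0<\si_k\le C\e^{-ck}$ and that $d_+\not\equiv d_-$ are analytic on $(0,1)$. Then almost surely $\e^\eta d_\pm$ are analytic and not both constant, so by Theorem~\ref{th:analytic} no subsequence is canonical.

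The choice $\si_k=\eps\e^{-\sqrt k}$ is allowed in (a) and gives $\eta\in C^\infty$. Consequently, canonical and non-canonical pairs are both dense among the positive $C^\infty$ pairs. Part (b) suggests that numerical experiments in fixed precision may display the canonical law even when the exact eigenvalues do not follow it.
\end{remark}

Theorem~\ref{th:random} will follow from a deterministic criterion. Let $Y_n$ be positive diagonal matrices with $\|Y_n-I\|=O(n^{-1/2})$, and write $M=M(\la)\equiv Y_nA_n-\la$. In this section $\mu_n$ and $U_n$ refer to $Y_nA_n$. Theorem~\ref{th:GLT} and Lemma~\ref{lm:upper} are not affected by this change. Define
\[R_{m,n}(\la)\equiv\max_{|S|\le m}\frac{|\det M^{S,S}|}{|\det M|}\ge1.\]

\begin{theorem}\label{th:crit}
Let $d_\pm$ satisfy \textup{(i)--(iii)}. Then $\mu_n\to\mu$ if and only if, for every $m\ge1$ and every closed disk $B$ not containing $0$,
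\begin{equation}\label{eq:crit}
\int_B\log R_{m,n}(\la)\dif^2\la=o(n).
\end{equation}
\end{theorem}

In words, the eigenvalues follow the symbol exactly when deleting boundedly many grid points does not increase the characteristic polynomial exponentially, on average over $\la$.

For the proof, take $\la_0\ne0$ and $0<r<\min(1,|\la_0|)$. For a polynomial $p$, let $\langle p\rangle$ be the mean of $\frac1n\log|p|$ over $B(\la_0,r)$. The mean of $\log|\la-z|$ over this disk is at least $\log|\la_0-z|$, and also at least $-C_r$, where $C_r\equiv\frac12-\log r$. If $p$ has leading coefficient $p_*$, it follows that
\begin{equation}\label{eq:mean}
\langle p\rangle\ge\frac1n\log|p(\la_0)|,\qquad\langle p\rangle\ge\frac1n\log|p_*|-\frac{\deg p}nC_r.
\end{equation}
In the next two subsections we show that \eqref{eq:crit} implies
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}\langle\det M\rangle\ge\Phi(\la_0)\quad\text{for almost every $\la_0$ and all such $r$}.
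\end{equation}

\subsection{The two-sided case}

We use three lemmas. The first produces large minors, which in general are not principal. The second produces minors with prescribed rows and columns that are not too small. The third bounds suitable products of minors by the determinant.

\begin{lemma}\label{lm:good}
Assume \textup{(i)}. For almost every $\la$ there is an integer $k\ge1$ with the following property. For every $b_0$ and every set $S\subset\{1,\dots,n\}$ with $|S|\le b_0$, there are sets $I,J$ disjoint from $S$, with $|I|=|J|=k+|S|$, such that
\[\frac1n\log|\det M^{S\cup I,S\cup J}|\ge\Phi(\la)-o(1),\]
uniformly in $S$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Almost every $\la$ lies off the two curves $\ka(0,\cdot)$ and $\ka(1,\cdot)$. By the Hardy--Littlewood maximal inequality, almost every $\la$ also satisfies $\mu(B(\la,s))\le Cs^2$ for all $s>0$. Fix such a $\la$. We first prove that, for large $n$,
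\begin{equation}\label{eq:count}
\#\{j\colon s_j(M)\le s\}\le Cns^2\qquad(s\ge n^{-1/2}).
\end{equation}
The factor $Y_n$ moves singular values by $O(n^{-1/2})$, so here we may take $Y_n=I$.

Write $p(x,\tht)\equiv\ka(x,\tht)-\la=\sum_\ell p_\ell(x)\e^{\ii\ell\tht}$, so that $M_{ij}=p_{i-j}(x_i)$. The maximum and the Lipschitz constant of $p_\ell$ are at most $\omega_\ell\equiv C(1+|\ell|)^{-1-\al}$, and $\sum|\ell|\omega_\ell<\infty$. Let $N\equiv\lceil\sqrt n\rceil$. For $l=0,\dots,N$ put $y_l\equiv l/N$ and
\[\chi_l(j)\equiv\cos\big(\tfrac\pi2(Nx_j-l)\big)\ \text{ if }|Nx_j-l|\le1,\qquad\chi_l(j)\equiv0\ \text{ otherwise}.\]
Then $\sum_l\chi_l^2=1$. For $u\in\bC^n$ put $u_l\equiv\chi_lu$, and let $T_l$ and $L_l$ be the Toeplitz matrix and the Laurent operator generated by $p(y_l,\cdot)$. The $i$th entry of $T_lu_l-\chi_lMu$ is
\[\sum_\ell\Big\{\big(p_\ell(y_l)-p_\ell(x_i)\big)\chi_l(i)+p_\ell(y_l)\big(\chi_l(i-\ell)-\chi_l(i)\big)\Big\}u(i-\ell).\]
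As a function of $l$, the expression in braces has Euclidean norm at most $C(1+|\ell|)\omega_\ell n^{-1/2}$. By Minkowski's inequality,
\[\Big(\sum_l\|T_lu_l\|^2\Big)^{1/2}\le\|Mu\|+Cn^{-1/2}\|u\|.\]

If the support of $u_l$ is at distance $\varrho$ from $\bZ\setminus[1,n]$, then $\|L_lu_l\|\le\|T_lu_l\|+C\varrho^{-1}\|u_l\|$. For $2\le l\le N-2$ we have $\varrho\ge c\sqrt n$. For the other four values of $l$ we have $\min_\tht|p(y_l,\tht)|\ge c$ when $n$ is large, whence $\|L_lu_l\|\ge c\|u_l\|$. So there is a fixed $m_0$ such that $\|L_lu_l\|\le2\|T_lu_l\|$ for these four values, provided that the first and last $m_0$ entries of $u$ vanish.

Let $V$ consist of the vectors with this vanishing property in the span of the right singular vectors with $s_j(M)\le s$. The left-hand side of \eqref{eq:count} is at most $\dim V+2m_0$. With $\hat u_l(\tht)\equiv\sum_ju_l(j)\e^{\ii j\tht}$, every unit vector $u\in V$ satisfies
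\[\sum_l\int|p(y_l,\tht)|^2|\hat u_l|^2\frac{\mathrm d\tht}{2\pi}\le C_1^2s^2,\qquad\sum_l\int|\hat u_l|^2\frac{\mathrm d\tht}{2\pi}=1.\]
Thus the sets $E_l\equiv\{\tht\colon|p(y_l,\tht)|\le2C_1s\}$ carry at least $\frac34$ of the second sum. Add this statement over an orthonormal basis of $V$. By Bessel's inequality, the sum of $|\hat u_l(\tht)|^2$ over the basis is at most $\|\chi_l\|_2^2\le Cn/N$. Also, $|p(x,\tht)|\le Cs$ whenever $\tht\in E_l$ and $|x-y_l|\le\frac1{2N}$. Therefore
\[\dim V\le\frac{Cn}N\sum_l|E_l|\le Cn\,\mu(B(\la,Cs))\le Cns^2,\]
which proves \eqref{eq:count}.

By \eqref{eq:count} there is $k\ge1$ such that $s_{n-k}(M)>n^{-1/2}$ for large $n$, and
\[\frac1n\sum_{j\le n-k}\log^+\frac{\de}{s_j(M)}\le\int_{0}^{\de}Cs^2\,\frac{\mathrm ds}s\le C\de^2.\]
Using Theorem~\ref{th:GLT} and letting $\de\to0$, we get $\liminf\frac1n\sum_{j\le n-k}\log s_j(M)\ge\Phi(\la)$.

Let $b\equiv|S|$. By interlacing, $s_j(M^{S,S})\ge s_{j+2b}(M)$. Hence the product of the $n-k-2b$ largest singular values of $M^{S,S}$ is at least $\e^{n\Phi(\la)-o(n)}$. This product is the norm of the compound matrix of $M^{S,S}$ of that order. The compound matrix has at most $n^{k+b}$ rows, and its entries are the minors in the statement, so one of them has the required size.
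\end{proof}

\begin{lemma}\label{lm:far}
Assume that both $d_+$ and $d_-$ satisfy the bound in \textup{(ii)}, and fix $K$. Let $|I|=|J|\le K$, and suppose that one of the two sets lies entirely to the right of the other, at distance at least $2$. Then $\langle\det M^{I,J}\rangle\ge-C_r-o(1)$, uniformly in $I$ and $J$.
\end{lemma}

\begin{proof}
The polynomial $\det M^{I,J}(\la)$ has degree at most $n-2|I|$, and the coefficient of that power is $\pm\det(Y_nA_n)_{J,I}$. By \eqref{eq:mean}, it suffices to bound this coefficient below by $n^{-C}$. We may assume that $|I|=K\ge1$ and that $J$ lies to the right of $I$; in the other case $d_-$ replaces $d_+$. The entries of $(A_n)_{J,I}$ are $d_+(x_j)g_{j-i+1}$, and $d_+(x_j)\ge n^{-C}$.

Write $j-i+1=p_j+q_i+2$, where the $p_j$, and likewise the $q_i$, are distinct integers in $[0,n]$. Euler's beta integral gives
\[g_{p+q+2}=\int_0^1s^{p+q}w(s)\dif s,\qquad w(s)\equiv\frac{s^{1-\al}(1-s)^\al}{\Gamma(-\al)\Gamma(1+\al)}>0.\]
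By Andr\'eief's identity,
\[\det(g_{p_j+q_i+2})=\int_{0<s_1<\dots<s_K<1}\det(s_l^{p_j})\det(s_l^{q_i})\prod_lw(s_l)\dif s_l.\]
Up to a fixed sign, each determinant under the integral is $\prod_{l<l'}(s_{l'}-s_l)$ times a Schur polynomial. The latter has nonnegative integer coefficients and degree at most $n$ in each variable, so it is at least $\prod_ls_l^n$. Thus the integrand has constant sign. Restrict it to the box in which $1-s_{K+1-l}\in[\frac{2l-1}n,\frac{2l}n]$ for all $l$. This gives the lower bound $n^{-C}$.
\end{proof}

Call a family of pairs $(I_l,J_l)$ with $|I_l|=|J_l|$ \emph{balanced} if each index belongs to as many of the sets $I_l$ as of the sets $J_l$. The next lemma is based on the fact that principal minors control cycle products, which appears in algebraic form in the work of Lin and Sturmfels \cite{LS}.

\begin{lemma}\label{lm:bal}
If $M$ is invertible and $(I_l,J_l)_{l=1}^{\ell}$ is balanced, with $\sum_l|I_l|\le m$, then
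\[\prod_{l=1}^\ell|\det M^{I_l,J_l}|\le C_mR_{m,n}^m|\det M|^\ell,\]
where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
By Jacobi's identity, $\det M^{I,J}=\pm\det M\cdot\det(M^{-1})_{J,I}$. In particular, the principal minors of $G\equiv M^{-1}/R_{m,n}$ of order at most $m$ have modulus at most $1$. Put $c_1\equiv1$ and $c_j\equiv2jc_{j-1}$. We claim that, for distinct indices $i_1,\dots,i_j$ with $j\le m$,
\[|G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ji_1}|\le c_j^j.\]
This is clear for $j=1$. Assume it for shorter cycles, and suppose that the product has modulus $\rho^j$ with $\rho>c_j$. Let $S\equiv\{i_1,\dots,i_j\}$. A diagonal similarity preserves principal minors and cycle products, so we may assume that all $j$ entries of the cycle have modulus $\rho$.

Any other entry of $G_{S,S}$ forms, with an arc of the cycle, a cycle of some length $j'<j$. Its modulus is therefore at most $c_{j-1}^{j'}\rho^{1-j'}\le c_{j-1}\le\rho/(2j)$. Hence $G_{S,S}/\rho$ is a unitary matrix plus a matrix of norm at most $\frac12$. This gives $|\det G_{S,S}|\ge(\rho/2)^j>1$, a contradiction, and the claim follows.

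Now expand $\prod_l\det G_{J_l,I_l}$ into at most $m!$ monomials. Each one is a product over the edges of a directed multigraph with at most $m$ edges. Since the family is balanced, the in-degree of every vertex equals its out-degree. The graph thus splits into cycles, and the monomial has modulus at most $c_m^m$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal} in the two-sided case]
Take $\la_0$ as in Lemma~\ref{lm:good} and fix an integer $\ell\ge1$. Start with $S_1\equiv\emptyset$. For $l=1,\dots,\ell$, apply that lemma at $\la_0$ to $S_l$, obtaining sets $I_l,J_l$, and put $S_{l+1}\equiv S_l\cup I_l\cup J_l$. All these sets have size bounded independently of $n$. By the first inequality in \eqref{eq:mean},
\begin{equation}\label{eq:goodpairs}
\langle\det M^{S_l\cup I_l,S_l\cup J_l}\rangle\ge\Phi(\la_0)-o(1),\qquad l=1,\dots,\ell.
\end{equation}
The unions $\cI\equiv\bigcup_lI_l$ and $\cJ\equiv\bigcup_lJ_l$ are disjoint unions, so they have the same size $K$.

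For large $n$, choose a set $W$ of $K$ consecutive indices at distance at least $2$ from $\cI\cup\cJ$. Let $\cI',\cI''$ and $\cJ',\cJ''$ be the parts of $\cI$ and $\cJ$ to the left and to the right of $W$. Choose two partitions $W=W_1\sqcup W_2=W_3\sqcup W_4$ with $|W_1|=|\cI'|$ and $|W_3|=|\cJ'|$. Lemma~\ref{lm:far} applies to each of the four pairs
\[(W_1,\cI'),\qquad(W_2,\cI''),\qquad(\cJ',W_3),\qquad(\cJ'',W_4).\]

Together with the $\ell$ pairs in \eqref{eq:goodpairs}, they form a balanced family. Indeed, both the deleted rows and the deleted columns consist of one copy of each of $S_1,\dots,S_\ell,\cI,\cJ,W$. The total size of the family is at most some $m$ independent of $n$. Take logarithms in Lemma~\ref{lm:bal}, average over $B(\la_0,r)$, and use \eqref{eq:crit}. We obtain
\[(\ell+4)\liminf_{n\to\infty}\langle\det M\rangle\ge\ell\,\Phi(\la_0)-4C_r.\]
Since $C_r$ does not depend on $\ell$, letting $\ell\to\infty$ gives \eqref{eq:goal}.
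\end{proof}

\subsection{The one-sided case}

Here Lemma~\ref{lm:far} is not available. Instead, deleting a grid point splits the determinant exactly, and we only need to study blocks with an almost constant coefficient. We combine the determinant formula used in \cite{BBG,BGS} with the algebra of polynomially decaying matrices considered by Jaffard \cite{Ja}.

\begin{lemma}\label{lm:block}
Let $z\notin a(\bT)$ and $\eps>0$. There are $\de>0$ and $N_0$ such that, for all $N\ge N_0$ and all diagonal $V$ with $\|V-zI\|\le\de$,
\[\frac1N\log|\det(T_N(a)-V)|\ge\frac1{2\pi}\int_0^{2\pi}\log|a(\e^{\ii\tht})-z|\dif\tht-\eps.\]
\end{lemma}

\begin{proof}
Suppose first that $z$ is outside the curve $a(\bT)$. The continuous function $a-z$ has no zeros and has winding number zero. Hence $\|T_N^{-1}(a-z)\|\le C$ for large $N$, and $\frac1N\log|\det T_N(a-z)|$ tends to the mean in the statement \cite[Chs.~2 and 5]{BS}. It remains to note that $|\det(T_N(a)-V)|\ge(1-C\de)^N|\det T_N(a-z)|$.

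If $z$ is inside the curve, the winding number is $-1$. Then $b(t)\equiv(1-t)^\al-zt$ has no zeros in the closed unit disk, and the mean equals $\log|b(0)|=0$. The function $1/b$ is analytic in a slightly larger disk slit along $[1,\infty)$, and near $t=1$
\[\frac1{b(t)}=-\frac1{zt}-\frac{(1-t)^\al}{z^2t^2}+O(|1-t|^{2\al}).\]
By the transfer theorem of singularity analysis \cite[Ch.~VI]{FS}, its Taylor coefficients satisfy $c_k\sim-g_k/z^2$.

Let $H$ be the unit lower triangular matrix, with indices $0,\dots,N$, obtained from $T_{N+1}((1-t)^\al)$ by subtracting the entries of $V$ from the first subdiagonal. Deleting its first row and last column leaves $T_N(a)-V$. By Cramer's rule, $|\det(T_N(a)-V)|=|(H^{-1})_{N,0}|$. For $V=zI$ we get the matrix $H_0=T_{N+1}(b)$, whose inverse is $T_{N+1}(1/b)$.

The norm $\|F\|_\al\equiv\max_{i,j}(1+|i-j|)^{1+\al}|F_{ij}|$ satisfies $\|FF'\|_\al\le C\|F\|_\al\|F'\|_\al$ with $C$ independent of $N$. We have $\|H_0^{-1}\|_\al\le C$ and $\|H-H_0\|_\al\le C\de$. For small $\de$, the Neumann series gives $\|H^{-1}-H_0^{-1}\|_\al\le C\de$. Therefore
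\[|(H^{-1})_{N,0}|\ge|c_N|-C\de N^{-1-\al}\ge cN^{-1-\al}\]
for large $N$, which proves the assertion.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal} in the one-sided case]
Write $d\equiv d_+$ and
\[\phi(x)\equiv\frac1{2\pi}\int_0^{2\pi}\log|d(x)a(\e^{\ii\tht})-\la_0|\dif\tht.\]
This function is bounded above, and $\int_0^1\phi=\Phi(\la_0)$. Each curve $d(x)a(\bT)$ has zero area. By Fubini's theorem, for almost every $\la_0$ the open set $O\equiv\{x\in(0,1)\colon\la_0\notin d(x)a(\bT)\}$ has full measure. On $O$ both $\phi$ and $\log d$ are continuous.

Fix $\eps>0$, and choose a finite union of closed intervals in $O$ with total length greater than $1-\eps$. By compactness, it can be cut into finitely many intervals $E$, which we call good, with the following property. For some $y\in O$, the functions $\phi$ and $\log d$ differ on $E$ by at most $\eps$ from their values at $y$, and $|\la_0/d(x)-z|\le\de/2$ on $E$. Here $z\equiv\la_0/d(y)$, and $\de$ is given by Lemma~\ref{lm:block}. Complete the good intervals to a partition of $[0,1]$ into intervals.

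Let $S$ contain the first grid index of each interval. Since $M$ is lower Hessenberg, $M^{S,S}$ is block lower triangular, with one diagonal block $M_E$ for each interval $E$. Such a block equals $D(T_N(a)-\la D^{-1})$, where $N=n|E|+O(1)$ and $D$ is the corresponding part of $Y_n\De_n(d)$. For good $E$, Lemma~\ref{lm:block} and the first inequality in \eqref{eq:mean} give
\[\langle\det M_E\rangle\ge\int_E\phi-3\eps|E|-o(1).\]
For the other intervals, the second inequality gives $\langle\det M_E\rangle\ge-C_r|E|-o(1)$. Adding these estimates and using \eqref{eq:crit}, we find $\liminf\langle\det M\rangle\ge\Phi(\la_0)-(C+C_r)\eps$. Let $\eps\to0$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Assume \eqref{eq:crit}, and let $\nu$ be a subsequential limit of $\mu_n$. By Lemma~\ref{lm:upper} and \eqref{eq:goal}, for almost every $\la_0$ the mean of $U_\nu$ over every small disk centered at $\la_0$ is at least $\Phi(\la_0)$. Lebesgue's differentiation theorem gives $U_\nu\ge\Phi$ almost everywhere. Lemma~\ref{lm:upper} gives the opposite inequality, so $\nu=\mu$. Since the supports are uniformly bounded, $\mu_n\to\mu$.

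Conversely, for $|S|\le m$ we have $|\det M^{S,S}|\le\de^{-m}\prod_j\max(s_j(M),\de)$. If $\mu_n\to\mu$, then Theorem~\ref{th:GLT} and Lemma~\ref{lm:upper} yield
\[\limsup_{n\to\infty}\frac1n\int_B\log R_{m,n}\le\int_B(\Phi_\de-\Phi),\]
and the right-hand side tends to zero with $\de$.
\end{proof}

It remains to verify \eqref{eq:crit}. We do so with fractional moments, a device due to Aizenman and Molchanov \cite{AM}.

\begin{proof}[Proof of Theorem~\ref{th:random}]
In case (a), almost surely $\eta\in C^1[0,1]$, so $\e^\eta d_\pm$ satisfy (i)--(iii). We use Theorem~\ref{th:crit} for these coefficients, with $Y_n=I$. In case (b) we use it for $d_\pm$, with $Y_n=\diag(\e^{\tau_n\xi_{j,n}})$; almost surely $\|Y_n-I\|=O(n^{-1/2})$. In both cases
\[M=\diag(y_1,\dots,y_n)A_n(d_+,d_-)-\la,\]
where $(\log y_j)_{j=1}^n$ is a Gaussian vector with covariance at least $\tau_n^2I$, with $\tau_n\le1$ and $\log\tau_n=o(n)$. In case (a) we may take $\tau_n\equiv\min(1,\si_1,\dots,\si_n)$, because the vectors $(\sin\pi kx_j)_{j=1}^n$, $k=1,\dots,n$, are orthogonal and have squared norm $\frac{n+1}2$.

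For fixed $n$, we may therefore write, in law, $\log y_j=\zeta_j+\tau_n\xi_j'$, where the $\xi'_j$ are independent standard Gaussian variables, independent of $\zeta$. We condition on $\zeta$ and fix $\la\ne0$. The principal minors of $M$ are polynomials in the $y_j$ with nonzero constant term, so almost surely none of them vanishes.

If $j\notin S$, then $\det M^{S,S}$ is an affine function of $y_j$, with value $-\la\det M^{S\cup\{j\},S\cup\{j\}}$ at $y_j=0$. Hence
\begin{equation}\label{eq:ratio}
\frac{|\det M^{S\cup\{j\},S\cup\{j\}}|}{|\det M^{S,S}|}=\frac1{|\la|\,|1-\gamma\e^{\tau_n\xi'_j}|},
\end{equation}
where $\gamma$ does not depend on $\xi_i'$ for $i\in S\cup\{j\}$. For $\gamma\ne0$ we have $|1-\gamma\e^s|\ge\frac12\min(1,|s+\log|\gamma||)$. It follows that $\bE|1-\gamma\e^{\tau_n\xi'_j}|^{-1/2}\le C\tau_n^{-1/2}$, uniformly in $\gamma\in\bC$.

For $S=\{j_1,\dots,j_l\}$, write $|\det M^{S,S}/\det M|$ as a product of $l$ ratios of the form \eqref{eq:ratio}, deleting $j_1,j_2,\dots$ in turn. The variable $\xi'_{j_1}$ occurs only in the first factor. Once it is integrated out, $\xi'_{j_2}$ occurs only in the second, and so on. Summing over $S$, we reach
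\[\bE R_{m,n}(\la)^{1/2}\le\sum_{|S|\le m}\Big(\frac C{\sqrt{|\la|\tau_n}}\Big)^{|S|}\le C'n^m\tau_n^{-m/2},\]
uniformly on each annulus $\Omega_k\equiv\{\frac1k\le|\la|\le k\}$.

By Markov's inequality and the Borel--Cantelli lemma, almost surely, for all $m$ and $k$,
\[\int_{\Omega_k}R_{m,n}^{1/2}\le n^{m+2}\tau_n^{-m/2}=\e^{o(n)}\]
for large $n$. Jensen's inequality now gives \eqref{eq:crit} for all $m$ and $B$ at once, and Theorem~\ref{th:crit} completes the proof.
\end{proof}

\begin{remark}
The hypothesis $\al>1$ was used only in Lemmas~\ref{lm:good} and~\ref{lm:far}. In the one-sided case, Theorems~\ref{th:analytic}, \ref{th:random}, and~\ref{th:crit} therefore hold with the same proofs for $0<\al<1$, the range considered in \cite{BGS}.
\end{remark}

\section{A linear coefficient}\label{sc:linear}

Theorem~\ref{th:analytic} does not say how far the eigenvalues are from the prediction. Take $d_+(x)=x$ and $d_-=0$. By \eqref{eq:polar}, the measure $\mu$ has a positive density in the whole interior of the curve $a(\bT)$. The true limit is singular with respect to $\mu$.

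\begin{theorem}\label{th:linear}
Let $1<\al<2$, $d_+(x)=x$, and $d_-=0$. For every $n$, the eigenvalues of $A_n$ are real, negative, and simple. The measures $\mu_n$ converge to the image of the normalized Lebesgue measure on $(0,1)\times(0,\frac\pi\al)$ under the map $(x,\be)\mapsto-x\rho(\be)$, where
\[\rho(\be)\equiv\frac{\sin^\al(\al\be)}{\sin\be\,\sin^{\al-1}((\al-1)\be)}.\]
\end{theorem}

\begin{proof}
Put $\gamma\equiv\al-1$, and define polynomials $p_m$ by
\[V(t)\equiv\exp\Big(\frac z\gamma\big((1-t)^{-\gamma}-1\big)\Big)=\sum_{m\ge0}p_m(z)\frac{t^m}{m!}.\]
From $(1-t)\partial_tV=z(V+\gamma\partial_zV)$ we get $p_1=z$ and
\[p_{m+1}=(m+z)p_m+\gamma zp_m'=\frac{\gamma z}{w_m}(w_mp_m)',\qquad w_m(z)\equiv|z|^{m/\gamma}\e^{z/\gamma}\quad(z<0).\]
We use Harper's argument \cite{Ha}. Suppose that $p_m$, which is monic of degree $m$, vanishes at $0$ and at $m-1$ distinct negative points. Since $w_mp_m$ also vanishes at $-\infty$, Rolle's theorem gives $m$ distinct negative zeros of $p_{m+1}$, and clearly $p_{m+1}(0)=0$. By induction, $p_{n+1}$ has $n$ distinct negative zeros.

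Let $z$ be one of them, and write $V(t)/a(t)=\sum_{j\ge1}u_jt^j$, so that $u_1=1$. The identity $t\partial_tV=zV/a$ says that
\[zu_j=\frac{p_j(z)}{(j-1)!}=j\sum_{k=0}^jg_ku_{j+1-k},\qquad j\ge1.\]
Hence $u_{n+1}=0$, and $(u_1,\dots,u_n)$ is an eigenvector of $\diag(1,\dots,n)T_n(a)$ with eigenvalue $z$. The $n$ numbers $hz$ are thus the eigenvalues of $A_n$.

Since the spectra are real and uniformly bounded, the limit of $\mu_n$ is determined by its moments. By Theorem~\ref{th:GLT}, the $k$th one is
\[\int_0^1x^k\dif x\cdot\frac1{2\pi\ii}\oint_\bT a(t)^k\frac{\mathrm dt}t.\]
In the spirit of \cite{SS}, we move the contour to a curve on which $a$ is real. For $0<\tht<\pi$ put $\be\equiv(\pi-\tht)/\al$, and let $t$ be the point of the upper half-plane for which the triangle with vertices $0,1,t$ has angles $\tht,\be,\gamma\be$. By the law of sines,
\[t=\frac{\sin\be}{\sin\gamma\be}\,\e^{\ii\tht},\qquad1-t=\frac{\sin\al\be}{\sin\gamma\be}\,\e^{-\ii\be},\qquad a(t)=-\rho(\be).\]
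This arc, its conjugate, and their endpoints form a Jordan curve around $0$. It meets $[1,\infty)$ only at $t=1$, where $a$ is continuous, so it can replace $\bT$. The integral is real and $\re\frac{\mathrm dt}{\ii t}=\mathrm d\tht$. Therefore
\[\frac1{2\pi\ii}\oint_\bT a(t)^k\frac{\mathrm dt}t=\frac\al\pi\int_0^{\pi/\al}(-\rho(\be))^k\dif\be,\]
and the moments are those of the stated measure.
\end{proof}

The coefficient $d_+(x)=x$ satisfies (i) and (ii). By Theorem~\ref{th:random}, an arbitrarily small smooth random change of it turns this law on a segment into a law that fills a plane region.

\section{Future work}\label{sc:end}

For a general analytic coefficient we have shown that the limit is not canonical, but we have neither identified it nor proved that it exists. Theorem~\ref{th:linear} suggests that it is carried by curves. Finding those curves would be the first step toward a matrix-less algorithm for variable coefficients.

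Theorem~\ref{th:random} gives no rate of convergence and no explicit coefficient. It would be useful to verify \eqref{eq:crit} for a specific nowhere analytic function. Higher-order schemes and FDEs in several space variables also remain to be treated.

\end{document}
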